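# Block distances and the distributionally robust TSP: the worst case is singular

Claude

*Autonomous unpublished manuscript*

Distributionally robust models of the planar travelling salesman problem seek the demand distribution whose expected tour is longest, and they find it by maximizing the Beardwood–Halton–Hammersley integral $\iint\sqrt f\,dA$ over an ambiguity set. We study the expected tour length itself. Travel is measured in a *block norm*, that is, a norm with a polygonal unit ball such as the Manhattan norm, and the ambiguity set is a Wasserstein ball around the observed demand. We prove that for every number $N\ge5$ of independent customers, every worst-case distribution is supported on a set of zero area. For the Manhattan norm, the support has Hausdorff dimension at most one. As $N\to\infty$ with the ball fixed, $\iint\sqrt f\,dA$ tends to zero along every asymptotically worst-case sequence, and the true worst-case length exceeds its continuous approximation by a term of order $\sqrt N$. The asymptotic statements also hold for a generic norm in the sense of Baire. The Euclidean case is not resolved here.

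## 1 Introduction

A planner who does not know where customers will appear can protect against the least favorable demand distribution that agrees with the available data. Expected tour lengths are hard to work with, so it is customary to replace the length of a tour through $N$ samples from a density $f$ by its asymptotic value $\beta\sqrt N\iint\sqrt f\,dA$. Carlsson and Behroozi [5] maximize this expression over a Wasserstein ball, and obtain a continuous, strictly positive worst-case density. This procedure sends $N$ to infinity before the distribution is chosen. In the underlying planning problem, the distribution is chosen for a given $N$.

In this paper, we show that the order of these operations changes both the value of the problem and the nature of its solutions. We assume that distances are given by a block norm. This class includes the $\ell_1$ and $\ell_\infty$ norms that appear in the discussion of road networks in [5]. For a fixed Wasserstein ball of positive radius around an empirical distribution, in a compact region of positive area, we prove the following.

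1. For each $N\geq5$, every worst-case distribution has a support of zero area. For $\ell_1$ and $\ell_\infty$, the support is at most one-dimensional (Theorem 10).
2. For large $N$, any distribution with $\iint\sqrt f\,dA\ge\epsilon$ can be made worse by a constant multiple of $\sqrt N$ by moving mass a distance $O(N^{-1/2})$ (Theorem 11).
3. Consequently, the continuous approximation underestimates the worst case to leading order, and its objective tends to zero along every asymptotically worst-case sequence (Corollary 12).

Thus the true worst-case distributions *minimize* the functional that the approximation maximizes.

The mechanism is easy to describe in the Manhattan norm. A vehicle heading northeast collects two nearby customers at no extra cost if one is northeast of the other, but must make a detour if one is northwest of the other. Now shift demand between the two diagonals of a tiny square. Neither coordinate marginal changes, and the detours make the expected tour length strictly convex along this shift. One of its two directions therefore lengthens the tour. Most of our work goes into showing that the rest of the tour cannot cancel this effect.

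Section 2 collects preliminary facts, and Section 3 determines the cost of serving two nearby customers. Section 4 proves the results above and gives some extensions. Two combinatorial arguments are deferred to the Supplement.

### 1.1 Related work

We draw on three lines of research.

#### 1.1.1 Continuous approximation models

The square-root law is due to [3] and is developed in [17, 19]. It concerns independent samples from a fixed distribution, and it makes the uniform distribution the worst case on a square. Deterministic worst-case point sets are also equidistributed [16]. The law can fail for dependent samples [1]. Our samples remain independent, and only their common distribution is allowed to depend on $N$. Block norms are a standard model of travel along a finite set of street directions [18].

#### 1.1.2 Robust optimization and vehicle routing

The closest earlier work is [5], which was preceded by the mean-covariance model of [6]. The recent paper [13] obtains scaling laws and faster algorithms for the Wasserstein model. All three take the square-root functional as their objective. Their results about that functional are unaffected by ours, which concern its relation to the expected tour length.

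#### 1.1.3 Extremal measures and local arguments

Second-order optimality conditions are known to restrict the supports of extremal measures for explicit pair interactions [2, 4]. We follow that idea, but our interaction is defined through an optimal tour of all other customers. We also use the switching configurations of tomography [14], the expansion of Poisson functionals in [15], and a counting argument of the kind used for rainbow cycles [12]. Planting rare local configurations in order to separate asymptotic constants is an idea from [9].

### 1.2 Notational conventions

The travel norm is $\|\cdot\|$, its closed balls are $B(x,r)$, and $\mathsf{TSP}(X)$ is the length of a shortest tour of $X$. Repeated points are allowed. For a distribution $\mu$ whose absolutely continuous part has density $f$, we write

$$L_N(\mu)=\mathbf E\,\mathsf{TSP}(X_1,\dots,X_N),\qquad A(\mu)=\iint\sqrt{f}\,dA,$$

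where the $X_i$ are independent with law $\mu$. The 1-Wasserstein distance $\mathcal D$ may be taken with respect to any fixed norm.

A signed measure $u$ is *balanced* if its total mass is zero, and $|u|$ is its total variation. For a symmetric function $K$ of two points, we put $K[u,v]=\int K\,d(u\otimes v)$ and $K[u]=K[u,u]$. The letter $C$ denotes constants that may change from line to line.

## 2 Preliminaries

**Definition 1** (Block norm)**.** A *block norm* has the form $\|z\|=\max_{g\in G}g\cdot z$, where $G$ is the set of $2k\ge4$ vertices of a centrally symmetric convex polygon, called the *dual polygon*. The unit ball has corners $\pm e_1,\dots,\pm e_k$. The lines $\mathbb Re_j$ are the *axes*, and they are orthogonal to the edges of the dual polygon.

Two points are *aligned* if their difference lies on an axis. Off the axes, the norm is locally linear, with gradient $g(z)\in G$. A pair $\{g,g'\}\subset G$ is *oblique* if $g-g'$ is orthogonal to no axis, or equivalently, if it is nonzero and parallel to no edge of the dual polygon.

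For any norm, $\mathsf{TSP}$ is nondecreasing under inclusion and 2-Lipschitz in each point. Adding $m$ points in the unit square increases it by at most $C\sqrt m$ [8]. We also use two classical theorems. The first is usually stated for the Euclidean norm, but its proof applies to any norm [3, 17, 19].

**Theorem 2** (BHH Theorem)**.** *There is a constant $\beta>0$, depending only on the norm, such that $L_N(\mu)/\sqrt N\to\beta A(\mu)$ for every compactly supported planar distribution $\mu$.*

**Theorem 3** (Ekeland's principle [7])**.** *Let $H$ be continuous and bounded above on a complete metric space with metric $d$. For each point $a_0$ and each $\eta>0$, there is a point $a$ with $H(a)\ge H(a_0)+\eta\,d(a,a_0)$ such that $H(b)\le H(a)+\eta\,d(a,b)$ for all $b$.*

From now until Section 4.4, the norm is a block norm. For a balanced, finitely supported measure $u$ and a seminorm $\sigma$, define

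$$\mathcal E_u(\sigma)=-\sum_{y,z}u(y)u(z)\,\sigma(y-z).$$

We abbreviate this to $\mathcal E_u(w)$ when $\sigma(z)=|w\cdot z|$. The *stencil* is the convolution

$$u^\circ=(\delta_0-\delta_{e_1})*\cdots*(\delta_0-\delta_{e_k}).$$

For the Manhattan norm, it places alternating signs on the corners of a square.

**Lemma 4.** *The following statements hold.*

1. *We have $\mathcal E_u(w)=2\int_{\mathbb R}u(\{y:w\cdot y\le s\})^2\,ds$. Moreover, $\mathcal E_u(\sigma)\ge0$ for every piecewise linear seminorm $\sigma$.*
2. *We have $\mathcal E_{u^\circ}(\|\cdot\|)=0$, and $\mathcal E_{u^\circ}(g-g')>0$ for every oblique pair.*
3. *If $x$ is a Lebesgue density point of a set $S$, then for all small $h$ there is a copy $u_h$ of $u^\circ$, dilated by $h$ and translated, that is supported in $S\cap B(x,Ch)$. It satisfies $\mathcal E_{u_h}=h\,\mathcal E_{u^\circ}$.*

*Proof.* The formula in statement 1 follows by expanding $|a-b|=\int(\mathbb 1(a\le s)-\mathbb 1(b\le s))^2ds$. A centrally symmetric polygon is a sum of segments parallel to its edges. Hence a piecewise linear seminorm in the plane is a finite sum of functions $|w\cdot z|$. For $\|\cdot\|$ itself, each of these $w$ is orthogonal to an axis.

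The image of $u^\circ$ under $y\mapsto w\cdot y$ has Fourier transform $\prod_j(1-\exp(i\xi\,w\cdot e_j))$. This vanishes identically if and only if $w$ is orthogonal to an axis, which gives statement 2.

For statement 3, note that for each $a\in\operatorname{supp}u^\circ$, the points $y\in B(x,h)$ with $y+ha\notin S$ have area $o(h^2)$. □

The next lemma limits the ways in which distant customers can interact with a small cluster.

**Lemma 5.** *The following statements hold.*

1. *There is a constant $m_0$ such that, if $X$ has no point in $B(x,4r)\setminus B(x,r)$, then an oriented optimal tour of $X$ has at most $m_0$ edges from a point in $B(x,r)$ to a point outside it.*
2. *For each corner $e$ of the unit ball, there are finitely many disjoint open balls in $B(0,1)$ and a number $\theta>0$ with the following property. Suppose that $X$ has exactly one point in each of these balls and no other point in $B(0,1)$. Then no optimal tour of $X$ has an edge $pq$ with $p,q\notin B(0,1)$, with $p$ within $\theta$ of the ray $-\mathbb R_+e$, and with $q$ within $\theta$ of the ray $\mathbb R_+e$.*

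*Proof.* See Section A of the Supplement. □

We call a translated and dilated copy of the configuration in statement 2 a *barrier* for $e$. Its center and radius are those of the corresponding copy of $B(0,1)$.

## 3 The cost of two nearby customers

The distance to a remote customer is linear on a small ball, unless that customer is aligned with a point of the ball. This lets us summarize the rest of the tour with a bounded number of parameters.

**Definition 6** (Local model)**.** A *type* $\tau$ is a list of pairs $(g_1,g_1'),\dots,(g_m,g_m')$ from $G$, with $1\le m\le m_0$. An *arrangement* of type $\tau$ of a finite list $W$ of points is a division of $W$ into $m$ nonempty sequences, each in any order. Given a vector $c=(c_\tau)$ with entries in $[0,\infty]$, its cost is

$$c_\tau+\sum_{i=1}^m\big(g_i\cdot a_i+\ell_i+g_i'\cdot b_i\big),$$

where $a_i$, $b_i$ and $\ell_i$ are the first point, the last point and the length of the $i$th sequence. Let $\Psi_c(W)$ be the least cost over all types and arrangements.

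We call $c$ a *local model* if $\Psi_c(0)=0$ and, for nonempty lists in the unit ball, adding a point never decreases $\Psi_c$.

These conditions are closed, so the set $\mathcal C$ of local models is compact. Repeating a point does not change $\Psi_c$, since the copy can be placed next to the original.

**Definition 7** (Tameness)**.** A nonempty finite configuration $P$ is *$\delta$-tame at $x$* if it avoids $B(x,\delta)$ and the following holds for every nonempty list $W$ in that ball. Every optimal tour of $P\cup W$ passes from $W$ to $P$ at most $m_0$ times, and joins $W$ only to those points of $P$ that are aligned with no point of the ball.

A $\delta$-tame configuration determines a local model $c=c(P)$ such that

$$\mathsf{TSP}(P\cup(x+\delta W))=\mathsf{TSP}(P\cup\{x\})+\delta\,\Psi_c(W)\qquad\text{for }W\subset B(0,1).\tag{1}$$

Indeed, each permitted neighbor $p$ satisfies $\|x+\delta w-p\|=\|x-p\|+\delta\,g(x-p)\cdot w$. Consider the tours of $P$ with $m$ separate visits to $x$, whose neighbors are permitted and have the gradients listed in $\tau$. We obtain (1) by letting $\delta c_\tau$ be the least length of such a tour, minus $\mathsf{TSP}(P\cup\{x\})$.

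By Lemma 5, if $x$ is aligned with no point of $P$, then $P$ is $\delta$-tame at $x$ for all small $\delta$.

In an arrangement, a *run* of $x$ is a maximal block of consecutive copies of $x$. If $x$ is aligned with no other point of the list, then the two cost terms at the ends of a run are locally linear in its position. We call their gradients, which belong to $G$, the *labels* of the run.

**Lemma 8.** *Let $c\in\mathcal C$. Let $W$ be a possibly empty list and $x$ a point, all in the open unit ball, with $x$ aligned with no point of $W$. Suppose that $y\mapsto\Psi_c(W,y)$ is differentiable at $x$ with gradient $s$.*

1. *In an optimal arrangement of $W$ and any positive number of copies of $x$, either there is one run and its labels sum to $s$, or else $s=0$ and each run has opposite labels. If $s\ne0$, then $s$ determines the unordered pair of labels.*
2. *There are a constant $\alpha$ and a piecewise linear seminorm $\sigma\le\|\cdot\|$ such that, for all $y,z$ near $x$,*

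$$\Psi_c(W,y,z)=\alpha+\tfrac12s\cdot(y+z)+\|y-z\|-\sigma(y-z).\tag{2}$$

*If every optimal arrangement of $(W,x,x)$ has one run, with labels $\{g,g'\}$, then $\sigma(z)=\frac12|(g-g')\cdot z|$.*

*Proof.* Move all copies of $x$ to a nearby point $y$. The cost of the arrangement is affine in $y$, and it is at least $\Psi_c(W,y)$, with equality at $y=x$. Hence the sum of all labels is $s$. If there are several runs, move just one of them. The resulting list still contains $W$ and $x$, so its cost cannot fall below $\Psi_c(W,x)$. The labels of that run therefore sum to zero.

Suppose that $s\ne0$ is the sum of two different pairs from $G$. No vertex is the midpoint of two others, so the four vertices are distinct. Subtracting $s$ from any of them gives another vertex, so there are four chords equal to $s$. But vertices of a convex polygon span at most two chords equal to a given nonzero vector: by concavity of the length of parallel sections, three such chords would force three vertices to be collinear. This proves statement 1.

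There are finitely many arrangements, so any that is optimal for $(y,z)$ near $(x,x)$ is also optimal at $(x,x)$. For a run with labels $\{g,g'\}$, the better of the two orders of $y$ and $z$ gives (2) with $\sigma(z)=\frac12|(g-g')\cdot z|$. An arrangement with two runs has constant cost, which gives (2) with $s=0$ and $\sigma=\|\cdot\|$. The constant $\alpha$ is the same in all cases, and we take the maximum of the seminorms that occur. □

If a function $K(y,z)$ has the form (2) on the support of a balanced measure $u$, then the affine terms cancel and

$$K[u]=\mathcal E_u(\sigma)-\mathcal E_u(\|\cdot\|).\tag{3}$$

For a copy of the stencil, this is always nonnegative, and it is positive if the labels are forced to be oblique. We next show that a bounded number of additional customers can force this in any local model.

**Lemma 9.** *There are a number $\rho>0$ and finitely many patterns, each consisting of a list $W_i$, a point $x_i$ and an oblique pair $\{a_i,a_i'\}$, with the following properties. The balls of radius $\rho$ around $x_i$ and the points of $W_i$ are disjoint and lie in the unit ball. For each $c\in\mathcal C$ there is an index $i$ such that (2) holds with*

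$$s=a_i+a_i',\qquad\sigma(z)=\tfrac12|(a_i-a_i')\cdot z|,\qquad \alpha=\alpha(c,W),$$

*whenever $W$ is pointwise within $\rho$ of $W_i$ and $y,z\in B(x_i,\rho)$.*

*Proof.* Fix $c$. Consider lists $(W,x)$ in the open unit ball with no two points aligned. Call such a list *$j$-rigid with labels $\{g,g'\}$* if every optimal arrangement of $W$ and at most $j$ copies of $x$ has a single run, with these labels.

We first find a rigid list. On lists of $M$ points, $\Psi_c$ is continuous and piecewise affine, and it vanishes when all points are at the origin. If the points are separated by at least $1/(C\sqrt M)$, then

$$\Psi_c\ge\frac{M-m_0}{C\sqrt M}-2m_0,$$

which is positive for large $M$. Hence the gradient is nonzero on some open set of lists. Choose a list in this set with no aligned points, and single out a point whose partial gradient is nonzero. By Lemma 8, the result is 4-rigid.

We next change the labels. Let $(W,v)$ be $j$-rigid with labels $\{g,g'\}$. Choose $z$ off the axes such that either $g\cdot z<g'\cdot z$, or else $g=g'$ and $g(z)\ne-g$. Put $x=v+\varepsilon z$.

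For small $\varepsilon>0$, an optimal arrangement of $W$, $v$ and at most $j-1$ copies of $x$ is also optimal at $\varepsilon=0$. Thus $v$ and these copies form a block with outer labels $g,g'$. Relative to $\varepsilon=0$, putting all copies at the $g$ end costs $\varepsilon(\|z\|+g\cdot z)\geq0$. Putting them all at the $g'$ end costs $\varepsilon(\|z\|+g'\cdot z)>0$, and splitting them costs the sum of these amounts. Therefore $((W,v),x)$ is $(j-1)$-rigid with labels $\{g,g(z)\}$.

If $g=g'$, we apply this step once with $g(z)$ adjacent to $g$. We may therefore assume that we have a 3-rigid list with $g\ne g'$. As $z$ ranges over the half-plane $g\cdot z<g'\cdot z$, the values of $g(z)$ include $k$ consecutive vertices other than $g$. These cannot include both neighbors of $g$, because $k<2k-1$. The chords from $g$ to these $k$ vertices thus have distinct directions, and they omit the direction of one edge at $g$. The dual polygon has only $k$ edge directions, so one of the chords is oblique. A further step gives a 2-rigid list $(W,x)$ with oblique labels.

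By continuity, every optimal arrangement for parameters near $(c,W,x,x)$ is optimal at $(c,W,x,x)$. The asserted formula follows for all such parameters. Finally, we cover the compact set $\mathcal C$ by finitely many of the resulting neighborhoods. □

## 4 Worst-case distributions with Wasserstein distance constraints

Let $\mathcal R\subset[0,1]^2$ be a compact set of positive area, let $\hat\mu$ be the empirical distribution of points $\hat x_1,\dots,\hat x_n\in\mathcal R$, and let $t>0$. Our problem is

$$\underset{\mu}{\text{maximize}}\ \ L_N(\mu)\qquad s.t.\qquad\mathcal D(\mu,\hat\mu)\le t,\tag{4}$$

where $\mu$ ranges over probability measures on $\mathcal R$. The feasible set is weakly compact and $L_N$ is weakly continuous, so the maximum $Z_N$ is attained. The continuous approximation of $Z_N$ is $\beta V\sqrt N$, where $V>0$ is the supremum of $A(\mu)$ over the feasible set.

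### 4.1 Structure of the solutions to (4)

**Theorem 10.** *For every block norm and every $N\ge5$, the support of every optimal solution to (4) has zero area. If the unit ball is a parallelogram, as it is for $\ell_1$ and $\ell_\infty$, then the support has Hausdorff dimension at most one.*

*Proof.* Let $\mu$ be optimal. Write $\mu=\sum_i\mu_i$, where $\mu_i$ is the mass sent to $\hat x_i$ by an optimal transport plan. It suffices to treat $S=\operatorname{supp}\mu_i$ for a single $i$. Let $P$ consist of $N-2$ independent samples from $\mu$, and put

$$K(y,z)=\mathbf E\,\mathsf{TSP}(P\cup\{y,z\}).$$

*The optimality condition.* Let $\nu$ be balanced, with bounded density relative to $\mu_i$, and let $\kappa(\nu)$ be the integral of the ground distance to $\hat x_i$ against $\nu$. Fix such a measure $\nu_0$ with $\kappa(\nu_0)=1$, or put $\nu_0=0$ if $\kappa$ vanishes identically.

Small multiples of $\nu-\kappa(\nu)\nu_0$, of either sign, can be added to $\mu$ without losing feasibility. The second derivative of $L_N$ in this direction is nonpositive, so $K[\nu-\kappa(\nu)\nu_0]\le0$. By approximation, the same holds for any balanced, finitely supported $u$ on $S$. If $u$ is supported in a ball of radius $r$, then $\kappa(u)$ and $K[u,\nu_0]$ are both $O(r|u|)$. Consequently,

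$$K[u]\le Cr^2|u|^2.\tag{5}$$

*The local expansion.* Call $x$ *ordinary* if, almost surely, $x$ is aligned with no point of $P$ and $y\mapsto\mathsf{TSP}(P\cup\{y\})$ is differentiable at $x$. For each $P$, these properties hold off a bounded number of lines, whose directions belong to a fixed finite set. Only countably many lines can occur with positive probability, and all points off those lines are ordinary.

At an ordinary point, (1) and Lemma 8 give a random seminorm $\sigma_P$ for which $\mathsf{TSP}(P\cup\{y,z\})$ has the form (2) near $x$. The probability that this form is valid throughout $B(x,r)$ tends to one as $r\to0$. All terms in (3) are always $O(r|u|^2)$. Hence, uniformly over balanced, finitely supported $u$ in $B(x,r)$,

$$K[u]=\mathbf E\,\mathcal E_u(\sigma_P)-\mathcal E_u(\|\cdot\|)+o(r)|u|^2.\tag{6}$$

*Oblique labels occur.* Suppose that $S$ has positive area, and let $x$ be an ordinary density point of $S$. Let $g,g'$ be the two neighbors of some vertex of the dual polygon. The line through that vertex parallel to $g-g'$ meets the polygon only there, so $\{g,g'\}$ is oblique.

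If $k\ge3$, choose $p,q\in S$ with $g(x-p)=g$, $g(x-q)=g'$ and $\big|\|x-p\|-\|x-q\|\big|<\|p-q\|$. This is possible because the conditions define a nonempty open set that is invariant under dilation about $x$. Since $g+g'\ne0$, all triangle inequalities among $x,p,q$ are strict. An optimal tour of these three locations, with any multiplicities, therefore visits each in a single run.

If $k=2$, choose coordinates in which the norm is $\ell_1$, with $g=(1,1)=-g'$. Choose $p,q,v\in S$ strictly southwest, northeast and northwest of $x$, respectively. Say that a point is *between* two others if the corresponding triangle inequality is an equality. Then $x$ is between $p$ and $q$, but not between any other pair. Also, neither $p$ nor $q$ is between the other two of $p,q,v$.

An optimal tour of these four locations, with any multiplicities, has the length of the triangle $pqv$. It follows that each run of $x$ has neighbors $p$ and $q$, and that $p$ and $q$ each have a single run. Two runs of $x$ would leave no room for $v$, so $x$ has just one.

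In both cases, every optimal tour has a single run of $x$, with labels $\{g,g'\}$. This persists when the other points are moved slightly. Since $N-2\ge3$ and the chosen locations belong to $\operatorname{supp}\mu$, we obtain

$$\Pr\big(\sigma_P(z)\equiv\tfrac12|(g-g')\cdot z|\big)>0.\tag{7}$$

Now take the stencils $u_h$ from Lemma 4. By (6) and (7), $K[u_h]/h$ tends to a positive limit, which contradicts (5). Hence $S$ has zero area. The dimension bound is deduced from (5)–(7) in Section B of the Supplement. □

### 4.2 Large numbers of customers

Theorem 10 leaves open the possibility that densities come within $o(\sqrt N)$ of the worst case while keeping $A(\mu)$ bounded away from zero. Our main result excludes this. Its constants are uniform over distributions, which may have arbitrary structure at small scales.

**Theorem 11.** *For every block norm and every $\epsilon>0$, there are $\gamma>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\mu$ be a distribution on the unit square with $A(\mu)\ge\epsilon$. Then there is a distribution $\mu'\ll\mu$, giving the same mass as $\mu$ to each cell of the square grid of side $N^{-1/2}$, such that*

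$$L_N(\mu')\ge L_N(\mu)+\gamma\sqrt N.$$

*Proof.* If not, there is a sequence of integers $N\to\infty$ and distributions $\mu_N$ with $A(\mu_N)\ge\epsilon$ for which the best improvement is $o(\sqrt N)$. We will pass to subsequences without changing notation.

*Step 1: Local optimality.* Dilate the plane by $\sqrt N$, so that $N\mu_N$ becomes a measure $\Lambda_N^0$ of mass $N$ on $Q_N=[0,\sqrt N]^2$. Let $H(\Lambda)$ be the expected tour length of a Poisson process with intensity $\Lambda$. Replacing $N$ customers by a Poisson number with mean $N$ changes the expected length, in these units, by $O(N^{3/4})$.

The measures that are absolutely continuous with respect to $\Lambda_N^0$, and have the same mass in every unit cell, form a complete metric space under total variation. On this space $H\le H(\Lambda_N^0)+\eta_N^2N$, for some positive $\eta_N\to0$. Theorem 3 gives a measure $\Lambda_N$ with $|\Lambda_N-\Lambda_N^0|\le\eta_NN$ such that

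$$H(\Lambda_N+\nu)\le H(\Lambda_N)+\eta_N|\nu|\tag{8}$$

whenever $\Lambda_N+\nu$ belongs to the space.

Let $\lambda_N^0$ and $\lambda_N$ be the densities of the absolutely continuous parts. The Cauchy–Schwarz inequality gives

$$(\epsilon N)^2\le\iint_{Q_N}\min(\lambda_N^0,1)\,dA\cdot\iint_{Q_N}\max(\lambda_N^0,1)\,dA,$$

and the last factor is at most $2N$. Hence $\psi_N=\min(\lambda_N,1)$ has integral at least $\epsilon^2N/3$ for large $N$.

*Step 2: A local limit.* Move the origin to a uniformly random point of $Q_N$. The expected mass of any bounded set is then at most its area. The translated measures are therefore tight in the vague topology, and a subsequence converges in law to a stationary, locally finite random measure $\Lambda$ (see [11]). By Skorokhod's representation, we may assume almost sure convergence. Put $S=\operatorname{supp}\Lambda$.

For large $N$, the translate of $\psi_N$ has integral at least $\epsilon^2/8$ over $[0,1]^2$ with probability at least $\epsilon^2/8$. With positive probability, this happens infinitely often. On that event, a weak-$*$ limit $\psi\neq0$ of the translates satisfies $\psi\,dA\le\Lambda$, so $S$ has positive area.

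Given $\Lambda$, let $\Pi$ be a Poisson process with this intensity. Call $x$ *regular* if, almost surely, $\Pi$ has no point aligned with $x$ and contains, for each corner $e$, a barrier of radius at most one centered at $x+3je$ for some integer $j\ge1$. We claim that, almost surely, almost every point of $S$ is regular.

The first requirement fails only on countably many lines. For the second, let $b_e(x)$ be the conditional probability, given $\Lambda$, of a barrier for $e$ centered at $x$ with some rational radius at most one. At a density point of $S$, all the small balls in a sufficiently small barrier have positive $\Lambda$-mass, so $b_e(x)>0$.

Apply the Poincaré recurrence theorem to the shift by $3e$, followed by Fubini's theorem. Almost surely, for almost every $x$ with $b_e(x)>0$, we obtain $\limsup_jb_e(x+3je)>0$. Barriers at these centers occupy disjoint balls and are conditionally independent. The Borel–Cantelli lemma proves the claim.

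We now fix one outcome in which $S$ has positive area and almost every point of $S$ is regular. From here on, $\Lambda_N$ denotes the corresponding deterministic translate, so that $\Lambda_N\to\Lambda$, and $\Pi_N$ is a Poisson process with intensity $\Lambda_N$. At each regular point $x$,

$$\lim_{\delta\to0}\ \liminf_{N\to\infty}\ \Pr(\Pi_N\text{ is }\delta\text{-tame at }x)=1.\tag{9}$$

To see this, take a realization of $\Pi$ with its $2k$ barriers, all lying well inside some ball $B(x,R)$. For small $\delta$, no point of $\Pi\cap B(x,R)$ is within $4\delta$ of an axis through $x$. These properties persist in a vague neighborhood of $\Pi$.

In any finite configuration in that neighborhood, a point aligned with a point of $B(x,\delta)$ lies beyond one of the barriers. Lemma 5 therefore shows that the configuration is $\delta$-tame, provided that $\delta$ is small compared with the barriers. Since $\Pi_N$ converges in law to $\Pi$, the portmanteau theorem gives (9).

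*Step 3: The second variation is nonpositive.* We may assume that the translated unit grids converge. Choose an open cell $O$ of the limiting grid such that $S\cap O$ has positive area. The functions

$$K_N(y,z)=\mathbf E\big[\mathsf{TSP}(\Pi_N\cup\{y,z\})-\mathsf{TSP}(\Pi_N\cup\{0\})\big]$$

are uniformly Lipschitz and vanish at $(0,0)$. We may thus assume that they converge locally uniformly to a function $K$. We claim that

$$K[u]\le0\quad\text{for every balanced, finitely supported }u\text{ on }S\cap O.\tag{10}$$

For balanced $\nu$, expanding the powers of $\Lambda_N+\nu$ in the Poisson law gives

$$H(\Lambda_N+\nu)=\sum_{j\ge0}\frac1{j!}\int\mathbf E\,\mathsf{TSP}(\Pi_N\cup\{y_1,\dots,y_j\})\,d\nu^{\otimes j}.$$

For $j\ge1$, we can subtract $\mathsf{TSP}(\Pi_N\cup\{0\})$ from the integrand. If $\nu$ is supported in $O$, the result is at most $Cj$ in absolute value, uniformly in $N$. Adding (8) for $\nu$ and $-\nu$, when both are admissible and $|\nu|\le1$, yields

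$$K_N[\nu]\le2\eta_N|\nu|+C|\nu|^4.$$

Take disjoint small open balls $B_y$, with closures in $O$, around the points $y$ of $\operatorname{supp}u$. Put

$$\nu=a\sum_yu(y)\,\frac{\Lambda_N|_{B_y}}{\Lambda_N(B_y)}.$$

Since $\liminf\Lambda_N(B_y)>0$, both signs of $\nu$ are admissible for small fixed $a>0$ and large $N$. Divide the inequality by $a^2$. Letting $N\to\infty$, then $a\to0$, and then shrinking the balls proves (10).

*Step 4: Planting a pattern.* Choose a regular density point $x_0$ of $S$ in $O$, and let $\rho$ be as in Lemma 9. Fix $\delta$ so small that:

- $B=B(x_0,\delta)$ lies in $O$;
- every ball of radius $\rho\delta$ inside $B$ meets $S$ in positive area;
- $\Pi_N$ is $\delta$-tame at $x_0$ with probability at least $1/2$ for large $N$.

Tameness implies $\Pi_N=\Pi_N\setminus B$. Hence, along a subsequence, there is one pattern $i$ such that, with probability bounded below, $\Pi_N\setminus B$ is tame and its local model admits pattern $i$.

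Independently, with probability bounded below, $\Pi_N\cap B$ consists of exactly one point within $\rho\delta$ of each point of $x_0+\delta W_i$. Let $F_N$ be the intersection of these two events, so that $\Pr(F_N)\ge p_0>0$.

Let $U$ be the open ball of radius $\rho\delta$ around $x_0+\delta x_i$. By (1), (3) and Lemma 9, every stencil $u_h$ supported in $U$ satisfies, on $F_N$,

$$\mathsf{TSP}(\Pi_N\cup\{\cdot,\cdot\})[u_h]=\chi h,\qquad\text{where }\chi=\tfrac12\mathcal E_{u^\circ}(a_i-a_i')>0.\tag{11}$$

*Step 5: The gain cannot be cancelled.* Let $\zeta>0$, and choose a regular density point $x'$ of $S$ in $U$. By (9), there is a $\delta'$ with $B(x',\delta')\subset U$ such that $\Pi_N$ is $\delta'$-tame at $x'$ with probability at least $1-\zeta$ for large $N$.

Restrict the law of the corresponding local model to the event that $\Pi_N$ is tame at $x'$ and $F_N$ fails. Along a subsequence, these measures converge to a measure $\pi$ on the compact set $\mathcal C$. Write $K_c(y,z)=\delta'\Psi_c\big((y-x')/\delta',(z-x')/\delta'\big)$.

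The left side of (11) is always at least $-Ch$, with $C$ depending only on the stencil. Hence, for stencils in $B(x',\delta')$,

$$\frac{K[u_h]}h\ \ge\ p_0\chi+\int\frac{K_c[u_h]}h\,d\pi(c)-C\zeta.$$

By Fubini's theorem, there is a density point $x''$ of $S$ in the interior of this ball at which $y\mapsto K_c(y,y)$ is differentiable for $\pi$-almost every $c$. Take stencils $u_h$ in $S$ that shrink to $x''$. The integrand is bounded, and by Lemma 8, Lemma 4 and (3), it is eventually nonnegative for almost every $c$. Fatou's lemma gives

$$\liminf_{h\to0}K[u_h]/h\ge p_0\chi-C\zeta.$$

Since $p_0$ and $\chi$ were fixed before $\zeta$, we can make the right side positive. This contradicts (10). □

### 4.3 Comparison with the continuous approximation

**Corollary 12.** *Fix a block norm and the data $\mathcal R,\hat\mu,t$ of problem (4).*

1. *If $\mu_N$ is feasible and $L_N(\mu_N)\ge Z_N-o(\sqrt N)$, then $A(\mu_N)\to0$.*
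2. *We have $\displaystyle\liminf_{N\to\infty}Z_N/\sqrt N>\beta V$.*

*Proof.* Let $\mu$ be feasible with $A(\mu)\ge\epsilon$, and take $\mu'$ from Theorem 11. It is supported in $\mathcal R$ and satisfies $\mathcal D(\mu',\hat\mu)\le t+C/\sqrt N$. With $a=C/(t\sqrt N)$, the mixture $(1-a)\mu'+a\hat\mu$ is feasible. Passing to this mixture replaces $aN$ customers on average, which changes $L_N$ by $O(N^{1/4})$. Thus, uniformly over such $\mu$,

$$Z_N\ge L_N(\mu)+\gamma\sqrt N-O(N^{1/4}).$$

Statement 1 follows. For statement 2, take $\epsilon=V/2$. Theorem 2 gives $\liminf Z_N/\sqrt N\ge\beta A(\mu)+\gamma$ for every feasible $\mu$ with $A(\mu)\ge V/2$, and we let $A(\mu)$ approach $V$. □

When $\mathcal R$ is the unit square and $t$ is large, every distribution is feasible. Thus, for block norms, the uniform distribution is not asymptotically the worst case for independent customers, once the distribution may depend on $N$.

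### 4.4 Variations and extensions

**Generic norms:** Give the set of planar norms the complete metric $\max_{z\neq0}\big|\log(\|z\|/\|z\|')\big|$.

**Corollary 13.** *The conclusions of Theorem 11 and Corollary 12 hold for a dense $G_\delta$ set of planar norms.*

*Proof.* Changing the norm by a small distance $d$ changes $L_N(\mu)$ by at most $Cd\sqrt N$, uniformly in $\mu$. For fixed $\epsilon$, the norms that satisfy the conclusion of Theorem 11 therefore form an open set. This set is dense because it contains the block norms. Intersect these sets over $\epsilon=1,\frac12,\frac13,\dots$ and apply Baire's theorem. The proof of Corollary 12 uses no other property of the norm. □

**Moment constraints:** Theorem 10 also holds for the mean-covariance ambiguity sets of [6] on a compact region. In its proof, take $S=\operatorname{supp}\mu$, and replace the single correction $\nu_0$ by finitely many corrections that restore the first and second moments. This again gives (5), which is the only place where the ambiguity set is used.

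**The size of the gap:** Our compactness argument gives no numerical value for $\gamma$. For the Manhattan norm on the unit square, however, there is a simple benchmark. Spread demand equally over about $N/\lambda$ sites of a square lattice rotated by $45^\circ$. Distinct sites are at distance at least $\sqrt{2\lambda/N}$, so

$$L_N\ge\big(\sqrt2\,(1-e^{-\lambda})/\sqrt\lambda-o(1)\big)\sqrt N.$$

At $\lambda=1.25$, the coefficient exceeds $0.902$. Simulations put $\beta$ near $0.89$ for this norm [10]. This suggests, but does not prove, a gap of at least about one percent in the unconstrained problem.

## 5 Conclusions

For block norms, maximizing the square-root functional does not solve the distributionally robust TSP, even to leading order. The worst-case distributions are singular for every $N\ge5$, and near-optimal distributions must have $A(\mu)$ close to zero when $N$ is large. The improvements we construct take place at the scale of the spacing between customers. Our results are therefore compatible with the densities of [5] describing the worst case at coarser scales.

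The Euclidean norm remains the main open case. Our stencil annihilates the norm because a block norm has only finitely many axes, and no nonzero balanced measure does so for Euclidean distance. It would also be useful to know whether the worst-case distributions for the Manhattan norm are always atomic.

# Supplement

## A Proof of Lemma 5

Both statements use the usual exchange: two edges $a\to b$ and $a'\to b'$ of an oriented tour can be replaced by $aa'$ and $bb'$ to give another tour.

**Proof of statement 1.** Take $x=0$ and $r=1$. Let $m_0$ be the largest number of unit vectors with pairwise distances greater than one. If there are more than $m_0$ outgoing edges, then two of them, $a\to b$ and $a'\to b'$, satisfy $\big\|b/\|b\|-b'/\|b'\|\big\|\le1$.

Assume that $\|b\|\le\|b'\|$. Then $\|b-b'\|\le\|b'\|$, so the two new edges have total length at most $2+\|b'\|$. The old edges have total length at least $\|b\|+\|b'\|-2$. This is larger because $\|b\|>4$, contradicting optimality.

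**Proof of statement 2.** Put $M=8m_0+4$, and rescale so that the ball in the statement has radius $10M$. Let $v$ be a unit vector not parallel to $e$, let $\eta=1/100$, and define

$$z_j=je+\eta\,\mathbb 1(j\text{ is odd})\,v,\qquad0\le j<M.$$

The small balls have centers $z_j$ and radius $\theta\le\eta$. We refer to the points of $X$ in them by their indices, and call an edge between two of them *internal*. Suppose that an optimal tour has an edge $pq$ as in the statement, and orient the tour so that $p\to q$.

Two edges on the line $\mathbb Re$ that point in the same direction, and that both cover a gap $(j,j+1)$, can be exchanged with a saving of at least 2. Moving their endpoints by at most $2\eta$ changes the saving by at most $16\eta<2$. Since $p\to q$ covers every gap, all internal edges point toward smaller indices. For the same reason, no two internal edges cover the same gap.

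By statement 1, at most $2m_0$ of the $M$ points meet an edge that is not internal. So one of the $2m_0+1$ triples $(4i+1,4i+2,4i+3)$ meets only internal edges. Let $j$ be its middle index. The edge leaving $j+1$ and the edge entering $j$ both cover the gap $(j,j+1)$, so they coincide. The same reasoning applies to $(j-1,j)$. Thus the tour contains $j+1\to j\to j-1$.

Removing point $j$ saves

$$\|e+\eta v\|+\|e-\eta v\|-2-O(\theta).$$

The constant term is positive because $e$ is an extreme point of the unit ball. Since $j$ is even, this point is within $\theta$ of $\mathbb Re$, and inserting it into $pq$ costs only $O(\theta)$. For small $\theta$, this contradicts optimality. □

## B Proof of the dimension bound in Theorem 10

Choose coordinates in which the norm is $\ell_1$, and keep the notation of the proof of Theorem 10.

The points of $S$ whose open northeast quadrant misses $S$ lie on a Lipschitz graph over the antidiagonal, and an analogous statement holds for each other quadrant. The points that are not ordinary lie on countably many lines. We discard all these points, which form a set of dimension at most one.

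At each remaining point $x$, the proof of (7) applies, so $\sigma_P(z)\equiv|z_1+z_2|$ with positive probability. It suffices to bound the dimension of the set $S_a$ of remaining points where this probability is at least $a$, for each $a>0$. For $x\in S_a$, (5) and (6) give

$$a\,\mathcal E_u(1,1)\le\mathcal E_u(1,0)+\mathcal E_u(0,1)+o(r)|u|^2,\tag{12}$$

uniformly over balanced, finitely supported $u$ on $S\cap B(x,r)$.

Fix integers $\ell\ge2$ and $J\ge3$. Choose an integer $D$ with $a(D-1)\ge2\ell^2+1$, and put

$$b=\ell(2D+1),\qquad\Delta=b\big(1+(2J)^{1/\ell}\big).$$

Divide the square of side $r$ centered at $x$ into $J^2$ equal cells. We claim that, for all sufficiently small $r$, at most $2J\Delta$ of them meet $S$.

Suppose otherwise. Form a bipartite graph whose vertices are the rows and columns, with one edge for each cell that meets $S$. Color each edge by the sum of its row and column indices, so that edges at a common vertex have different colors. Repeatedly deleting vertices of degree at most $\Delta$ leaves a nonempty subgraph of minimum degree greater than $\Delta$.

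From a fixed vertex of this subgraph, there are more than $(\Delta-b)^\ell=2Jb^\ell$ walks of length $\ell$ whose colors differ pairwise by more than $D$. More than $b^\ell$ of them have a common endpoint. Fix one such walk $\omega$.

A walk is determined by its starting vertex and its colors. Hence at most $b^\ell$ of these walks have all their colors within $D$ of colors of $\omega$. Choose one that does not, and join it to the reverse of $\omega$. We obtain a closed walk of length $2\ell$ in which one edge has a color that differs by more than $D$ from all the others.

Choose a point of $S$ in each cell of this closed walk, and give these points alternating signs along the walk. This defines a balanced measure $u$ with $|u|\le2\ell$. The signed points form $\ell$ opposite pairs within columns, and also $\ell$ opposite pairs within rows. Lemma 4 therefore gives

$$\mathcal E_u(1,0)+\mathcal E_u(0,1)\le4\ell^2r/J.$$

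Under the projection $z\mapsto z_1+z_2$, the exceptional point is at distance at least $(D-1)r/J$ from all the others. The cumulative mass of $u$ is integer-valued and jumps at that point, so it is nonzero on an interval of at least this length. Hence

$$\mathcal E_u(1,1)\ge2(D-1)r/J.$$

Substituting in (12) gives $2r/J\le o(r)$, which is impossible for small $r$. This proves the claim.

Finally, consider the subset of $S_a$ on which the claim holds for all $r<r_0$. A square of side $r/2$ that meets this subset lies in a square of side $r$ centered at one of its points. The part of the subset in it is therefore covered by at most $2J\Delta$ squares of side $r/J$. Iterating this covering, and taking a countable union over $r_0$, gives

$$\dim_HS_a\le\frac{\log(2J\Delta)}{\log(J/2)}.$$

As $J\to\infty$, the right side tends to $1+1/\ell$. Letting $\ell\to\infty$ completes the proof. □
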